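\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{When derivative labels become redundant:\\ Exact learning curves for Sobolev training of every order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobolev training fits a model to the derivatives of a target function as well as to its values. For kernel regression on values alone, the test error in high dimensions is known exactly and is governed by the Marchenko--Pastur law. With full derivative labels the corresponding problem has remained open, since each input then contributes a growing number of dependent observations. We solve it for dot-product kernels on the sphere and derivatives of every order $r$, by computing the limiting expected test error at every transition $n\asymp d^{\ell-r}$, where degree $\ell$ is learned. The Marchenko--Pastur law applies if and only if $\ell>2r$. In all other cases it is replaced by an explicit law that mixes classical and free convolution according to a Kneser graph. This changes the learning curve qualitatively. The fraction of a polynomial left undetermined by noiseless data is a hypergraph matching polynomial, whose first zero lies strictly beyond the threshold given by counting equations when $\ell\le 2r$. With Hessian or higher-order labels, the variance at the first transition stays bounded as the regularization vanishes. We also determine the optimal weight of the derivative loss.
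\end{abstract}

\section{Introduction}

Derivatives of a target function are often available together with its values. Training on both, known as Sobolev training \cite{czarnecki}, is used in distillation \cite{srinivas}, in molecular force fields \cite{chmiela} and in surrogate models for partial differential equations \cite{oleary}. However, it is not well understood how much these labels are worth. Error bounds and convergence rates have been proved for kernel methods \cite{abdeen,brogat}, but they do not give the value of the test error in high dimensions. The closest result is due to Fisher {\em et al.} \cite{fisher}, who obtained exact predictions for random feature models with a sample size $n$ proportional to the dimension $d$. Their calculation uses the non-rigorous replica method and requires each gradient to be projected onto a bounded number of directions. Full gradients, higher derivatives and larger sample sizes lie outside its scope.

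For training on values alone there is a detailed theory. Dot-product kernels, which include the neural tangent kernels of fully-connected networks on the sphere \cite{jacot}, learn one polynomial degree at a time \cite{ghorbani}. Degree $\ell$ is learned when $n\asymp d^\ell$, and the test error across this transition is an explicit integral against the Marchenko--Pastur law \cite{misiakiewicz,hulu,xiao}. In effect, the polynomial features of different observations behave like independent Gaussian vectors. It is tempting to treat every entry of a derivative tensor as one more observation of this kind. Yet about $d^r/r!$ such entries share a single input, which carries only $d$ random numbers.

In this work we determine when that heuristic is right and what replaces it when it is wrong. Our contributions are the following.
\begin{itemize}
\item We find the limiting spectrum of the degree-$\ell$ design matrix for derivative labels of any order $r<\ell$. It is Marchenko--Pastur exactly when $\ell>2r$.
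\item We prove a formula for the limiting expected test error at every transition, for deterministic targets and a separate loss weight for each order.
\item We compute, to leading order, the dimension of the space of polynomials that noiseless derivative labels leave undetermined, and the sample size at which it becomes negligible.
\item We show that at $n\asymp d$ the double descent singularity is only logarithmic for gradient labels, and is absent for labels of order two or more.
\end{itemize}

Section \ref{sec:kernels} recalls the facts about kernels that we need, and section \ref{sec:model} defines the estimator. Section \ref{sec:main} states the spectral law and the learning curve. Section \ref{sec:threshold} treats interpolation thresholds and double descent. Sections \ref{sec:practice} and \ref{sec:examples} discuss loss weights and low-order examples. The proofs are in the appendices.

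\section{Dot-Product Kernels in High Dimensions}
\label{sec:kernels}

Throughout, $r\ge0$ and $q\ge1$ are fixed integers, and limits are taken as $d\to\infty$ with
\begin{align}
\label{eq:scaling}
\frac{q!\,n}{d^q}\to\psi\in(0,\infty),\qquad \ell=q+r,\qquad L=\binom{\ell}{r}.
\end{align}
Thus $L\psi$ is the limiting ratio between the number $\sim nd^r/r!$ of scalar labels and the number $\sim d^\ell/\ell!$ of coefficients of degree $\ell$.

We give the unit sphere $\Sph$ its uniform probability measure and use standard facts about spherical harmonics \cite{daixu,axler}. Let $\Hc_k\subset L^2(\Sph)$ be the space of harmonics of degree $k$, and let $f_k$ denote the projection of $f$ onto it. The spaces $\Hc_k$ are irreducible and pairwise inequivalent under $O(d)$. Their dimensions $N_k\sim d^k/k!$ increase with $k$. An orthonormal basis $(Y_{km})_m$ of $\Hc_k$ satisfies
\begin{align}
\label{eq:addition}
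\sum_m Y_{km}(x)Y_{km}(x')=N_kQ_k(x\cdot x'),
\end{align}
where $Q_k$ is the Gegenbauer polynomial with $Q_k(1)=1$. For fixed $k$, $Q_k(t)\to t^k$ coefficientwise.

We consider kernels $h(x\cdot x')$, where $h$ does not depend on $d$ and
\begin{align}
\label{eq:kernel}
h(t)=\sum_{k\ge0}a_kt^k,\qquad a_k\ge0,\qquad \sum_k(1+k)^{2r}a_k<\infty .
\end{align}
Examples are polynomial kernels, the Gaussian kernel, and neural tangent kernels of $\tanh$ networks. Each monomial $t^m$ is a convex combination of $Q_0,\dots,Q_m$, and the weight of $Q_m$ tends to one. It follows that $h=\sum_k\mu_kQ_k$ with $\mu_k=\mu_k(d)\ge0$, $\mu_k\to a_k$ and $\sum_k(1+k)^{2r}\mu_k<\infty$. The numbers $\beta_{kj}=Q_k^{(j)}(1)/j!$ are non-negative and satisfy
\begin{align}
\label{eq:beta}
\beta_{kj}\to\binom kj,\qquad \sum_k\mu_k\beta_{kj}=\frac{h^{(j)}(1)}{j!}=\sum_k\binom kja_k,\qquad 0\le j\le r.
\end{align}

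Finally, the Marchenko--Pastur law with parameter $\psi$ is
\begin{align}
\label{eq:mp}
\MP_\psi=(1-\psi)_+\delta_0+\frac{\sqrt{(t_+-t)(t-t_-)}}{2\pi t}\mathbf 1_{[t_-,t_+]}(t)\,dt,\qquad t_\pm=(1\pm\sqrt\psi)^2 .
\end{align}
Two distinct blocks $B,B'$ of a partition of $[p]=\{1,\dots,p\}$ \emph{cross} if there are $s<s'<t<t'$ with $s,t$ in one of them and $s',t'$ in the other. The $p$-th moment of $\MP_\psi$ is the sum of $\psi^{|\pi|}$ over the non-crossing partitions $\pi$ of $[p]$, where $|\pi|$ is the number of blocks. Equivalently, all its free cumulants equal $\psi$.

\section{Sobolev Training}
\label{sec:model}

Write $\Sym^j(V)$ for the symmetric $j$-tensors on a Euclidean space $V$, with the Frobenius norm. For $x\in\Sph$ define
\begin{align}
D^jf(x)=\frac1{j!}\,\nabla_u^j\, f\Big(\frac{x+u}{\sqrt{1+|u|^2}}\Big)\Big|_{u=0}\in\Sym^j(x^\perp),\qquad u\in x^\perp .
\end{align}
Then $D^0f=f$, $D^1f$ is the spherical gradient, and $2D^2f$ is the spherical Hessian. The inputs $x_1,\dots,x_n$ are independent and uniform on $\Sph$, and the labels are
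\begin{align}
\label{eq:data}
y_{ij}=D^jf^*(x_i)+\sigma_j\xi_{ij},\qquad 1\le i\le n,\quad 0\le j\le r .
\end{align}
Given the inputs, the $\xi_{ij}$ are independent standard Gaussian vectors in $\Sym^j(x_i^\perp)$. Sobolev training minimizes the composite loss
\begin{align}
\label{eq:loss}
\sum_{j=0}^r\frac1{\lambda_j}\sum_{i=1}^n\|D^jf(x_i)-y_{ij}\|^2+\|f\|_h^2,
\end{align}
where $\|\cdot\|_h$ is the norm of the reproducing kernel Hilbert space. The numbers $\sigma_j,\lambda_j\ge0$ do not depend on $d$. By the reproducing property for derivatives \cite{zhou}, the minimizer is
\begin{align}
\label{eq:estimator}
\hat f(x)=\boldsymbol k(x)^T(\boldsymbol K+\boldsymbol\Lambda)^{+}\boldsymbol y .
\end{align}
Here $\boldsymbol K$ has blocks $D^j_{x_i}D^{j'}_{x_{i'}}h(x_i\cdot x_{i'})$, with one derivative acting on each argument of the kernel. The vector $\boldsymbol k(x)$ has blocks $D^j_{x_i}h(x_i\cdot x)$, and $\boldsymbol\Lambda$ multiplies the labels of order $j$ by $\lambda_j$. We take \eqref{eq:estimator}, with the pseudo-inverse, as the definition of $\hat f$ also when some $\lambda_j=0$, which corresponds to interpolating the labels of that order. The quantity of interest is the expected test error
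\begin{align}
\mathcal R_d=\E\|\hat f-f^*\|_{L^2}^2 .
\end{align}

\subsection{The design matrix of a single degree}

Let $T_jf(x)$ be the orthogonal projection of $D^jf(x)$ onto the traceless tensors in $\Sym^j(x^\perp)$. These form a space of dimension $m_j\sim d^j/j!$, which has codimension $O(d^{j-1})$ in $\Sym^j(\R^d)$. Let $\Phi_{kj}(x)$ be the linear map $f\mapsto T_jf(x)$ on $\Hc_k$.

\begin{lemma}
\label{lem:features}
For every $x\in\Sph$ we have $\Phi_{kj}(x)\Phi_{kj}(x)^T=N_k\beta_{kj}I$. For uniform $x$,
\begin{align}
\label{eq:orth}
\E\big[\Phi_{kj}(x)^T\Phi_{k'j}(x)\big]=\delta_{kk'}\,m_j\beta_{kj}I .
\end{align}
\end{lemma}

\begin{proof}
See Appendix \ref{app:features}.
\end{proof}

In particular, $P_x=\Phi_{\ell r}(x)^T\Phi_{\ell r}(x)/(N_\ell\beta_{\ell r})$ is an orthogonal projection of rank $m_r$ on $\Hc_\ell$. We call
\begin{align}
M=\sum_{i=1}^nP_{x_i}
\end{align}
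the \emph{design matrix} of degree $\ell$.

\begin{remark}
If the $nm_r$ scalar labels had independent isotropic Gaussian features, the spectrum of the corresponding matrix would converge to $\MP_{L\psi}$. This is the prediction against which we compare.
\end{remark}

\section{Analyzing the test error through the spectrum of the design matrix}
\label{sec:main}

The limiting spectrum is described by partitions in which some crossings are allowed.

\begin{definition}
For a partition $\pi$ of $[p]$, let $\chi_{\ell,q}(\pi)$ be the number of ways to assign a $q$-element set $S_B\subset[\ell]$ to each block $B$ so that blocks that cross receive disjoint sets.
\end{definition}

In other words, $\chi_{\ell,q}(\pi)$ counts the homomorphisms from the crossing graph of $\pi$ to the Kneser graph, whose vertices are the $q$-subsets of $[\ell]$ and whose edges join disjoint sets.

\begin{theorem}
\label{thm:spectrum}
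Under \eqref{eq:scaling}, the empirical spectral distribution of $M$ converges weakly, in expectation and in probability, to the compactly supported law $\nu=\nu_{\ell,q,\psi}$ on $[0,\infty)$ with moments
\begin{align}
\label{eq:moments}
\int t^p\,d\nu(t)=\sum_{\pi}\chi_{\ell,q}(\pi)\,\psi^{|\pi|},
\end{align}
where $\pi$ ranges over all partitions of $[p]$. With $*$ and $\boxplus$ denoting classical and free convolution:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item if $\ell>2r$, then $\nu=\MP_{L\psi}$;
\item if $\ell\le2r$, then $\nu$ is not a Marchenko--Pastur law or a dilation of one;
\item if $\ell=r+1$, then $\nu=\MP_\psi^{*\ell}$;
\item if $\ell=2r$, then $\nu=(\MP_\psi*\MP_\psi)^{\boxplus L/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:spectrum}.
\end{proof}

\begin{remark}
The law $\nu$ is that of a sum of $L$ Marchenko--Pastur variables that are graph independent in the sense of \cite{mlotkowski,speicher}. Charlesworth and Collins \cite{collins} obtain such independence from independent, unitarily invariant matrices acting on subsets of tensor factors. Here a single matrix, which is not unitarily invariant, acts on every $q$-subset of the factors of a symmetric tensor, so a different argument is needed. A related change of behavior at $\ell=2q$ is known in physics for Gaussian $q$-body interactions among $\ell$ particles \cite{benet}.
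\end{remark}

To state the learning curve, let $F_k$ be the limiting energy of the target in degree $k$, and put
\begin{align}
\label{eq:gamma}
\gamma=\lambda_r+\sum_{k>\ell}\binom kra_k,\qquad
\gamma_*=\sigma_r^2+\sum_{k>\ell}\binom krF_k,\qquad
\zeta=\frac{\gamma}{La_\ell}.
\end{align}
These are the effective ridge, the effective noise, and the ridge relative to degree $\ell$.

\begin{theorem}
\label{thm:curve}
Let $f^*=f^*_{(d)}\in C^r(\Sph)$ be deterministic. Assume \eqref{eq:scaling}, \eqref{eq:kernel} and the following:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $a_\ell>0$ and $\gamma>0$;
\item $\|f^*_k\|_{L^2}^2\to F_k$ for every $k$;
\item there is a constant $C$ such that, for all large $d$, $\|f^*_k\|_{L^2}^2\le C\mu_k$ for all $k$ and $\sigma_j^2\le C\lambda_j$ for all $j$.
\end{enumerate}
Then
\begin{align}
\label{eq:curve}
\lim_{d\to\infty}\mathcal R_d=\sum_{k>\ell}F_k+F_\ell\int\frac{\zeta^2}{(t+\zeta)^2}\,d\nu(t)+\frac{\gamma_*}{L}\int\frac{t}{(t+\zeta)^2}\,d\nu(t).
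\end{align}
\end{theorem}

\begin{proof}
See Appendix \ref{app:curve}.
\end{proof}

Assumption (iii) says that the target is no rougher than a sample of the Gaussian process with covariance $h$. It is much weaker than a bound on $\|f^*\|_h^2=\sum_kN_k\|f_k^*\|_{L^2}^2/\mu_k$. It holds for every polynomial target of bounded degree and norm, provided $a_k>0$ in the degrees that occur. Any noise level is allowed when the $\lambda_j$ are positive, and exact interpolation is allowed when the labels are noiseless and $h$ has a term of degree above $\ell$. For $r=0$, formula \eqref{eq:curve} is the known one \cite{misiakiewicz,hulu,xiao}.

The blocks of $\boldsymbol K$ have eigenvalues of very different orders of magnitude, and the proof never inverts this matrix. By rotation invariance, $\mathcal R_d$ is linear in the energies $\|f_k^*\|_{L^2}^2$ and the variances $\sigma_j^2$. Its coefficients form a supergradient of the Bayes risk of a Gaussian process, viewed as a function of the prior and noise variances. That Bayes risk is insensitive to low-rank changes, so it can be computed from $M$. Differentiating its limit gives \eqref{eq:curve}.

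\section{Interpolation thresholds and double descent}
\label{sec:threshold}

As $\zeta\to0$, the bias integral in \eqref{eq:curve} tends to $\nu(\{0\})$. Counting equations would suggest the value $(1-L\psi)_+$. The true value involves the matching polynomial of the complete $q$-uniform hypergraph on $\ell$ vertices,
\begin{align}
\label{eq:Z}
Z_{\ell,q}(\psi)=\sum_{j=0}^{\lfloor\ell/q\rfloor}\frac{\ell!}{j!\,(q!)^j\,(\ell-jq)!}\,(-\psi)^j .
\end{align}
The coefficient of $(-\psi)^j$ counts the families of $j$ pairwise disjoint $q$-subsets of $[\ell]$.

\begin{theorem}
\label{thm:threshold}
The polynomial $Z_{\ell,q}$ has a smallest positive zero $\psi_c=\psi_c(\ell,q)\le1$, and the following statements hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\nu(\{0\})=Z_{\ell,q}(\psi)$ for $\psi<\psi_c$, and $\nu(\{0\})=0$ for $\psi\ge\psi_c$.
\item $L\psi_c=1$ if $\ell>2r$, and $L\psi_c>1$ if $\ell\le2r$.
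\item Under \eqref{eq:scaling}, almost surely, the homogeneous polynomials of degree $\ell$ whose derivatives of order at most $r$ vanish at $x_1,\dots,x_n$ form a space of dimension
\[
\big(\nu(\{0\})+o(1)\big)\,d^\ell/\ell!.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:threshold}.
\end{proof}

Part (c) shows that the delay in (b) is a property of the data, shared by all estimators. When $\ell\le2r$, a positive fraction of the labels of a degree-$\ell$ polynomial are linear combinations of the others, even when the labels are fewer than the unknowns.

\begin{remark}
The quantity $Z_{\ell,q}(\psi)d^\ell/\ell!$ is the leading term of the coefficient of $t^\ell$ in $(1-t^q)^n/(1-t)^d$, the series in the conjectures of Fr\"oberg and Iarrobino \cite{froberg,iarrobino}. Part (c) is elementary for $q=1$. It follows from \cite{alexander} for $r=1$, and from \cite{nenashev} for $r<q$. We are not aware of an earlier proof for general $2\le q\le r$. Polynomials of the same type govern the quantum Lov\'asz local lemma \cite{sattath,he}.
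\end{remark}

The change of spectrum also affects the variance integral $\mathcal V(\psi,\zeta)=\int t(t+\zeta)^{-2}d\nu(t)$.

\begin{proposition}
\label{prop:peak}
If $\ell>2r$, then $\mathcal V(\psi_c,\zeta)\asymp\zeta^{-1/2}$ as $\zeta\to0$. If $r=1$ and $\ell=2$, then $\mathcal V(\psi_c,\zeta)\asymp\log(1/\zeta)$. If $r\ge2$ and $\ell=r+1$, then $\mathcal V(\psi,\zeta)\le2^{\ell+1}$ for all $\psi,\zeta>0$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:peak}.
\end{proof}

\section{Practical insights}
\label{sec:practice}

Formula \eqref{eq:curve} does not contain $\lambda_0,\dots,\lambda_{r-1}$. In the normalization \eqref{eq:loss}, and within the assumptions of Theorem \ref{thm:curve}, only the weight of the highest derivative affects the limiting error.

This weight can be optimized in closed form. Suppose $F_\ell,\gamma_*>0$. Since
\[
\frac{\partial}{\partial\zeta}\,\frac{F_\ell\zeta^2+\gamma_*t/L}{(t+\zeta)^2}=\frac{2t\,(F_\ell\zeta-\gamma_*/L)}{(t+\zeta)^3},
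\]
the right side of \eqref{eq:curve} is minimized over $\lambda_r\ge0$ at
\begin{align}
\lambda_r=\Big(\frac{a_\ell\gamma_*}{F_\ell}-\sum_{k>\ell}\binom kra_k\Big)_+ .
\end{align}
If this value is zero and $\sigma_r>0$, the minimum is approached as $\lambda_r\downarrow0$. The optimal weight does not depend on $\psi$, so one choice serves the whole transition.

We can also compare derivative labels with value labels. For $\ell>2r$, training on $n$ inputs gives the same bias and variance integrals as training on the values at $nd^r/r!$ independent inputs with the same $\zeta$. The effective noise is different: label noise is divided by $L$, while each unlearned degree $k>\ell$ is amplified by $\binom kr/\binom\ell r$. For $\ell\le2r$ the integrals themselves are different functions of $\zeta$.

\section{Worked Examples}
\label{sec:examples}

\subsection{Gradient labels}
For $r=1$, every degree $\ell\ge3$ follows $\MP_{\ell\psi}$. The only exception is $\ell=2$, which can be checked directly. The gradient of $x^TAx$ at $x_i$ reveals $Ax_i$, and the design matrix is essentially the map $A\mapsto\Sigma A+A\Sigma$ with $\Sigma=\sum_ix_ix_i^T$. Its eigenvalues are the pairwise sums of those of $\Sigma$, in agreement with $\nu=\MP_\psi*\MP_\psi$. The undetermined fraction is $(1-\psi)_+^2$.

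\subsection{Second and third derivatives}
For order $r$ there are exactly $r$ exceptional degrees. Table \ref{tab:thresholds} lists them for $r\le3$. The first case that is neither Marchenko--Pastur nor a classical convolution power of $\MP_\psi$ is that of quartics learned from Hessians. There $\nu=(\MP_\psi*\MP_\psi)^{\boxplus3}$, and about $10\%$ more samples are needed than a count of equations suggests.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
order $r$ & degree $\ell$ & sample size & $Z_{\ell,q}(\psi)$ & $L\psi_c$\\
\midrule
1 & 2 & $\psi d$ & $(1-\psi)^2$ & $2$\\
2 & 3 & $\psi d$ & $(1-\psi)^3$ & $3$\\
2 & 4 & $\psi d^2/2$ & $1-6\psi+3\psi^2$ & $6-2\sqrt6\approx1.101$\\
3 & 4 & $\psi d$ & $(1-\psi)^4$ & $4$\\
3 & 5 & $\psi d^2/2$ & $1-10\psi+15\psi^2$ & $(10-2\sqrt{10})/3\approx1.225$\\
3 & 6 & $\psi d^3/6$ & $1-20\psi+10\psi^2$ & $20-6\sqrt{10}\approx1.026$\\
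\bottomrule
\end{tabular}
\caption{{\em Exceptional transitions for $r\le3$:} The last column is the number of scalar labels per unknown coefficient at the threshold.}
\label{tab:thresholds}
\end{table}

\section{Discussion}

We have computed the limiting expected test error of Sobolev training with dot-product kernels, for every order of derivative and every polynomial transition. The entries of a derivative tensor act as independent labels exactly when the degree being learned exceeds twice the order of the derivative. Otherwise they are partly redundant, which delays the interpolation threshold and can remove the divergence of the variance.

Several questions remain. Our formula concerns the expected error for uniform inputs, and assumption (iii) excludes the exact interpolation of noisy labels. Does the error of a fixed target concentrate, and can the limits $d\to\infty$ and $\lambda_j\to0$ be exchanged in the presence of noise? How does $\mathcal V(\psi_c,\zeta)$ behave as $\zeta\to0$ for general $2\le q\le r$? Finally, which laws arise for anisotropic inputs, or for random feature models of finite width trained on full derivatives?

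\appendix

\section{Proof of Lemma \ref{lem:features}}
\label{app:features}

\begin{proof}
By \eqref{eq:addition}, the bilinear form $\sum_mD^jY_{km}(x)\otimes D^jY_{km}(x)$, evaluated at $(u^{\otimes j},v^{\otimes j})$, is the Taylor term of bidegree $(j,j)$ of
\[
N_kQ_k\Big(\frac{1+u\cdot v}{\sqrt{(1+|u|^2)(1+|v|^2)}}\Big),\qquad u,v\in x^\perp .
\]
The orthogonal complement of the traceless tensors corresponds to the polynomials divisible by $|u|^2$. Projecting both arguments therefore removes all multiples of $|u|^2$ and of $|v|^2$. Modulo these multiples, the Taylor term is $N_k\beta_{kj}(u\cdot v)^j$. Since $(u\cdot v)^j=\langle u^{\otimes j},v^{\otimes j}\rangle$ represents the identity, the first claim follows.

The left side of \eqref{eq:orth} is an $O(d)$-equivariant map from $\Hc_{k'}$ to $\Hc_k$. By Schur's lemma it vanishes for $k\ne k'$. For $k=k'$ it is symmetric, hence scalar, and its trace is $m_jN_k\beta_{kj}$ by the first claim.
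\end{proof}

\section{Proof of Theorem \ref{thm:spectrum}}
\label{app:spectrum}

We first replace $M$ by a matrix indexed by sets, and then compute the moments of that matrix. For $A\in\Sym^\ell(\R^d)$, let $A[x^q]\in\Sym^r(\R^d)$ be its contraction with $x^{\otimes q}$. Define the symmetric operator $M'$ on $\Sym^\ell(\R^d)$ by
\begin{align}
\label{eq:Mprime}
\langle A,M'A\rangle=L\sum_{i=1}^n\|A[x_i^q]\|^2 .
\end{align}
Write $x_i=g_i/|g_i|$ with independent standard Gaussian vectors $g_i$, and put $g^U=\prod_{c\in U}g_c$ for $U\subset[d]$. Define the symmetric matrix $M''$, indexed by the $\ell$-subsets of $[d]$, by
\begin{align}
\label{eq:Msecond}
\langle\alpha,M''\alpha\rangle=\frac{q!}{d^q}\sum_{i=1}^n\ \sum_{|R|=r}\Big(\sum_{|U|=q,\ U\cap R=\emptyset}g_i^U\alpha_{R\cup U}\Big)^2 .
\end{align}

\begin{lemma}
\label{lem:reduction}
If the expected spectral distribution of $M''$ converges weakly to a probability law, then those of $M'$ and $M$ converge to the same law.
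\end{lemma}

\begin{proof}
By interlacing, a perturbation of rank $e$, or a compression to a subspace of codimension $e$, changes an eigenvalue counting function by at most $e$. All three matrices have size $\sim d^\ell/\ell!$, so changes with $e=O(d^{\ell-1})$ are negligible.

Identify $f\in\Hc_\ell$ with the traceless tensor $A$ such that $f(x)=\langle A,x^{\otimes\ell}\rangle$. Then $\|f\|_{L^2}^2=\omega_d\|A\|^2$ with $\omega_d=\ell!/\big(d(d+2)\cdots(d+2\ell-2)\big)$; see \cite[Chapter 5]{axler}. Expanding $(1+|u|^2)^{-\ell/2}\langle A,(x+u)^{\otimes\ell}\rangle$ modulo $|u|^2$ gives
\[
T_rf(x)=L\,\Pi_xA[x^q],
\]
where $\Pi_x$ projects $\Sym^r(\R^d)$ onto the traceless tensors on $x^\perp$. In the Frobenius inner product we therefore have
\[
\langle A,MA\rangle=\frac{L}{\omega_dN_\ell\beta_{\ell r}}\cdot L\sum_i\|\Pi_{x_i}A[x_i^q]\|^2,
\]
and the first factor tends to one. Removing the projections $\Pi_{x_i}$ is a perturbation of rank $O(nd^{r-1})=O(d^{\ell-1})$. The traceless tensors have codimension $O(d^{\ell-1})$ in $\Sym^\ell(\R^d)$. Hence $M$ and $M'$ have the same limit, if either has one.

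Next compress $M'$ to the tensors that vanish whenever two indices coincide. This subspace also has codimension $O(d^{\ell-1})$. It is parametrized isometrically by $A_{c_1\dots c_\ell}=\alpha_{\{c_1,\dots,c_\ell\}}/\sqrt{\ell!}$, and on it
\[
L\|A[x^q]\|^2=L\,\frac{r!\,(q!)^2}{\ell!}\sum_R\Big(\sum_Ux^U\alpha_{R\cup U}\Big)^2=q!\sum_R\Big(\sum_Ux^U\alpha_{R\cup U}\Big)^2 .
\]
Thus $M''$ is obtained by multiplying the $i$-th positive semi-definite summand of the compression by $(|g_i|^2/d)^q$. Since $n$ is polynomial in $d$, these factors tend to one uniformly in $i$, in probability. By the min--max principle, all eigenvalues change by factors that tend to one uniformly.
\end{proof}

Fix $p\ge1$. A \emph{walk} consists of $\ell$-subsets $I_0,I_1,\dots,I_p=I_0$ of $[d]$ and $r$-subsets $R_t\subset I_{t-1}\cap I_t$ for $t\in[p]$. Step $t$ removes $U_t=I_{t-1}\setminus R_t$ and inserts $V_t=I_t\setminus R_t$. The \emph{coordinates} of the walk are the elements of $\bigcup_tI_t$. Expand the trace and let $\pi$ record which steps use the same sample. This gives
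\begin{align}
\label{eq:expansion}
\E\Tr(M'')^p=\Big(\frac{q!}{d^q}\Big)^p\sum_\pi(n)_{|\pi|}\sum_{\text{walks}}\ \prod_{B\in\pi}\E\Big[\prod_{t\in B}g^{U_t}g^{V_t}\Big],
\end{align}
where $(n)_b=n(n-1)\cdots(n-b+1)$. We call the last product the \emph{weight} of the walk. It is bounded in terms of $p$ and $q$. It vanishes unless the walk is \emph{even}, meaning that for every block $B$ each coordinate occurs an even number of times among the sets $U_t,V_t$ with $t\in B$.

Fix $\pi$ with $b$ blocks. Write $\pi(t)$ for the cyclic successor of $t$ in its block, and put $v_*=\ell+q(p-b)$.

\begin{lemma}
\label{lem:maximal}
An even walk has at most $v_*$ coordinates. If it has exactly $v_*$, then $V_t=U_{\pi(t)}$ for all $t$, and its weight is one.
\end{lemma}

\begin{proof}
Call $c\in V_t$ \emph{fresh} if $c\notin I_0\cup\dots\cup I_{t-1}$. Every coordinate outside $I_0$ is fresh at exactly one step. If $t$ is the last step of its block, a fresh element of $V_t$ would occur exactly once in that block, which is impossible. Each of the other $p-b$ steps inserts at most $q$ fresh coordinates. This proves the bound. Equality means that $V_t$ is entirely fresh whenever $t$ is not last in its block.

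Assume equality. If $\{t\}$ is a block, evenness gives $V_t=U_t$. Otherwise, rotate the walk and the partition cyclically so that $\pi(t)$ becomes step $p$. Rotation preserves evenness and the number of coordinates. In the rotated walk $t$ is not last in its block, so $V_t$ is disjoint from $I_0\cup\dots\cup I_{t-1}$. This union contains $U_s$ for $s\le t$, contains $V_s$ for $s<t$, and contains $V_p\subset I_p=I_0$. The block has no step strictly between $t$ and $p$. So the only other set of the block that can meet $V_t$ is $U_p$, and evenness forces $V_t=U_p$.

The same argument shows that the sets $V_t$, $t\in B$, are pairwise disjoint. The factor of $B$ in the weight is therefore $\E\prod_{t\in B}(g^{V_t})^2=1$.
\end{proof}

\begin{lemma}
\label{lem:count}
The number of even walks with $v_*$ coordinates is $\chi_{\ell,q}(\pi)\,(d)_{v_*}/\big(\ell!\,(q!)^{p-b}\big)$.
\end{lemma}

\begin{proof}
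A \emph{coloring} of such a walk is a map from its coordinates to $[\ell]$ that is bijective on every $I_t$. We count colored walks in two ways.

First fix the walk and color it step by step. There are $\ell!$ choices on $I_0$. At step $t$ the requirement is that $V_t$ has the same set of colors as $U_t$. If $t$ is not last in its block, then $V_t$ is fresh and there are $q!$ choices. Suppose $t$ is the last element of the block $t_1<\dots<t_k$. Then $V_t=U_{t_1}$ is already colored, and the requirement holds automatically, because the sets $U_{t_1}$, $V_{t_1}=U_{t_2}$, \dots, $V_{t_{k-1}}=U_{t_k}$ have the same colors. So every walk has exactly $\ell!\,(q!)^{p-b}$ colorings. In each of them, all the sets $U_t,V_t$ of a block $B$ share one set of colors $S_B$.

Now describe a colored walk one color at a time. For $a\in[\ell]$, let $J_a$ be the union of the blocks $B$ with $a\in S_B$, and suppose it consists of $p_a$ steps and $b_a$ blocks. Counting fresh coordinates shows that exactly $1+p_a-b_a$ coordinates have color $a$. Let $c_a(t)$ be the coordinate of color $a$ in $I_t$. It can change only at steps in $J_a$. If $J_a$ is non-empty, let $\rho_a$ be the cyclic successor map on $J_a$. The relations $V_t=U_{\pi(t)}$ are then equivalent to
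\begin{align}
\label{eq:cycles}
c_a(t)=c_a\big(\rho_a^{-1}\pi(t)\big),\qquad a\in[\ell],\quad t\in J_a .
\end{align}
The permutation $\rho_a^{-1}\pi$ of $J_a$ has at most $1+p_a-b_a$ cycles, with equality if and only if the restriction of $\pi$ to $J_a$ is non-crossing \cite{biane}. The function $c_a$ is constant on these cycles and takes $1+p_a-b_a$ values. Hence the restriction is non-crossing, and different cycles carry different coordinates. If $J_a$ is empty, $c_a$ is constant and we count it as one cycle.

All the restrictions are non-crossing exactly when crossing blocks have disjoint sets $S_B$. A colored walk thus determines one of the $\chi_{\ell,q}(\pi)$ assignments $(S_B)$, together with an injection into $[d]$ of the $\sum_a(1+p_a-b_a)=v_*$ cycles.

Conversely, these data define $c_a$ on $J_a$. Extend it by keeping it constant, cyclically, until the next step of $J_a$. For $t\in B$ put $I_t=\{c_a(t):a\in[\ell]\}$ and $R_t=\{c_a(t):a\notin S_B\}$, and put $I_0=I_p$. This is a colored walk with $v_*$ coordinates, and it is even by \eqref{eq:cycles}. The two constructions are inverse to each other, so there are $\chi_{\ell,q}(\pi)(d)_{v_*}$ colored walks.
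\end{proof}

We also need an operator model of the limit. Call a word $S_1\cdots S_k$ in the $q$-subsets of $[\ell]$ \emph{reduced} if between any two occurrences of a letter $S$ there is a letter $S'\ne S$ that meets $S$. The graph product construction \cite{mlotkowski,caspers} gives a von Neumann algebra with a faithful normal tracial state $\tau$ and positive elements $X_S$ of law $\MP_\psi$, with two properties:
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item $X_S$ and $X_{S'}$ commute if $S\cap S'=\emptyset$;
\item $\tau(w_1\cdots w_k)=0$ if $S_1\cdots S_k$ is a non-empty reduced word and each $w_i$ is a bounded function of $X_{S_i}$ with $\tau(w_i)=0$.
\end{enumerate}
By the moment--cumulant formula of \cite{speicher}, $\tau(X_{S_1}\cdots X_{S_p})$ is a sum over the partitions $\pi$ of $[p]$ such that $S_t$ is constant on blocks and crossing blocks carry disjoint sets. Each such partition contributes the product of the free cumulants of its blocks, here $\psi^{|\pi|}$. Consequently $\sum_SX_S$ has the moments \eqref{eq:moments}. We define $\nu$ as the law of this bounded positive operator.

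\begin{proof}[Proof of Theorem \ref{thm:spectrum}]
There are $O(d^v)$ walks with $v$ coordinates. By Lemmas \ref{lem:maximal} and \ref{lem:count}, the contribution of $\pi$ to \eqref{eq:expansion}, divided by $\binom d\ell$, is
\[
(1+o(1))\,\frac{\ell!}{d^\ell}\Big(\frac{q!}{d^q}\Big)^p\Big(\frac{\psi d^q}{q!}\Big)^b\Big(\frac{\chi_{\ell,q}(\pi)\,d^{v_*}}{\ell!\,(q!)^{p-b}}+O(d^{v_*-1})\Big)\longrightarrow\chi_{\ell,q}(\pi)\psi^b .
\]
A compactly supported law is determined by its moments. So the expected spectral distribution of $M''$ converges to $\nu$, and by Lemma \ref{lem:reduction} so do those of $M'$ and $M$. Changing one input changes the spectral distribution function of $M$ by at most $2m_r/N_\ell=O(1/n)$. By the Efron--Stein inequality its variance at each point is $O(1/n)$, which gives convergence in probability.

If $\ell>2r$, then $\ell<2q$ and no two $q$-subsets are disjoint. Hence $\chi_{\ell,q}(\pi)$ equals $L^{|\pi|}$ for non-crossing $\pi$ and zero otherwise, which proves (a). If $\ell\le2r$, the first three moments are still those of $\MP_{L\psi}$, but the partition $\{1,3\},\{2,4\}$ adds $L\binom rq\psi^2>0$ to the fourth. A dilated Marchenko--Pastur law is determined by its first two moments, so (b) follows.

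If $q=1$, the $X_S$ commute and are classically independent by (G2), which gives (c). If $\ell=2q$, each $X_S+X_{S^c}$ has law $\MP_\psi*\MP_\psi$ for the same reason. A centered polynomial in $X_S,X_{S^c}$ is a sum of products of centered factors with words $S$, $S^c$ or $SS^c$. Sets from different complementary pairs are distinct and intersect. So a concatenation of such words, in which consecutive words come from different pairs, is reduced. By (G2) the $L/2$ pairs are free, which gives (d).
\end{proof}

\section{Proof of Theorem \ref{thm:curve}}
\label{app:curve}

We begin with an auxiliary Bayesian problem. Call $\theta=((\tilde\mu_k)_{k\ge0},(\tilde\lambda_j)_{j\le r})$ \emph{regular} if its entries are non-negative, the $\tilde\lambda_j$ do not depend on $d$, $\sum_k(1+k)^{2r}\tilde\mu_k<\infty$ for each $d$, and
\begin{align}
\label{eq:regular}
\tilde\mu_k\to\tilde a_k\quad(k\ge0),\qquad \sum_k\tilde\mu_k\beta_{kj}\to\sum_k\binom kj\tilde a_k<\infty\quad(0\le j\le r).
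\end{align}
In the \emph{model $\theta$}, the target is the Gaussian field $G=\sum_k\sqrt{\tilde\mu_k/N_k}\,\eta_k$, where the $\eta_k$ are independent standard Gaussian vectors in $\Hc_k$. The labels are given by \eqref{eq:data} with $f^*=G$ and $\sigma_j^2=\tilde\lambda_j$. The series for $G$ converges in mean square in the Sobolev space $H^r(\Sph)$. By rotation invariance, the series for $D^jG(x)$, $j\le r$, then converges in mean square at every $x$, so the labels are well defined. Let $\mathcal B_d(\theta)$ be the expected squared $L^2$ error of the posterior mean.

\begin{lemma}
\label{lem:bayes}
Let $\theta$ be regular, with $\tilde a_\ell>0$ and $\tilde\gamma=\tilde\lambda_r+\sum_{k>\ell}\binom kr\tilde a_k>0$. Then
\begin{align}
\label{eq:bayes}
\mathcal B_d(\theta)\to\sum_{k>\ell}\tilde a_k+\int\frac{\tilde a_\ell\tilde\gamma}{\tilde\gamma+\tilde a_\ell Lt}\,d\nu(t).
\end{align}
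\end{lemma}

\begin{proof}
Given the inputs, all variables are jointly Gaussian. If $C_k$ is the posterior covariance of $\eta_k$, then
\[
\mathcal B_d(\theta)=\sum_k\mathcal B_{d,k},\qquad \mathcal B_{d,k}=\frac{\tilde\mu_k}{N_k}\,\E\Tr C_k .
\]
We use one fact repeatedly. Conditioning on $e$ additional jointly Gaussian scalars lowers the conditional covariance of $\eta_k$ by a positive semi-definite matrix of rank at most $e$ and norm at most one. It therefore lowers the trace by at most $e$.

\emph{Degrees above $\ell$.} There are $O(d^\ell)$ scalar labels, and $N_k\ge N_{\ell+1}$. Hence $\mathcal B_{d,k}=\tilde\mu_k(1-O(1/d))$ uniformly in $k>\ell$. By \eqref{eq:regular} with $j=0$, the sum of these terms tends to $\sum_{k>\ell}\tilde a_k$.

\emph{Degrees below $\ell$.} Let $k<\ell$ and $j=\min(k,r)$, so that $k-j<q$ and $\beta_{kj}\to\binom kj>0$. Let $z_{ij}$ be the traceless part of $y_{ij}$, and consider the estimator
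\[
\frac1n\sum_{i=1}^n\frac{\Phi_{kj}(x_i)^Tz_{ij}}{m_j\beta_{kj}} .
\]
Given $G$, the summands are independent and identically distributed, with mean $G_k$ by \eqref{eq:orth}. Also $\E\|z_{ij}\|^2=m_j\big(\tilde\lambda_j+\sum_{k'}\tilde\mu_{k'}\beta_{k'j}\big)=O(m_j)$. The posterior mean does at least as well as this estimator, so Lemma \ref{lem:features} gives
\[
\mathcal B_{d,k}\le\frac{N_k\beta_{kj}\,\E\|z_{1j}\|^2}{n\,m_j^2\beta_{kj}^2}=O(d^{k-j-q})\to0 .
\]

\emph{Degree $\ell$.} Keep only $z=(z_{ir})_{i\le n}$, the traceless parts of the labels of order $r$. This discards $O(nd^{r-1})=o(N_\ell)$ scalars, so it changes $\mathcal B_{d,\ell}$ by $o(1)$. Write $z=\Psi\eta_\ell+w$, where $\Psi$ stacks the maps $\sqrt{\tilde\mu_\ell/N_\ell}\,\Phi_{\ell r}(x_i)$. Then $\Psi^T\Psi=\tilde\mu_\ell\beta_{\ell r}M$. Given the inputs, $w$ is independent of $\eta_\ell$, and by Lemma \ref{lem:features} its covariance is
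\[
\Gamma=\Gamma_<+\gamma_dI+\Delta,\qquad \gamma_d=\tilde\lambda_r+\sum_{k>\ell}\tilde\mu_k\beta_{kr}\to\tilde\gamma .
\]
Here $\Gamma_<$ comes from the degrees below $\ell$ and has rank $O(d^{\ell-1})$. The matrix $\Delta$ has zero diagonal blocks, and its block $(i,i')$ for $i\ne i'$ is $\sum_{k>\ell}(\tilde\mu_k/N_k)\Phi_{kr}(x_i)\Phi_{kr}(x_{i'})^T$. Apply \eqref{eq:orth} to the independent points $x_i$ and $x_{i'}$. The cross terms between different degrees vanish, and Fatou's lemma gives
\[
\E\|\Delta\|_F^2\le n^2\sum_{k>\ell}\frac{(\tilde\mu_km_r\beta_{kr})^2}{N_k}\le\frac{(nm_r\gamma_d)^2}{N_{\ell+1}}=O(d^{\ell-1}).
\]

Put $\delta=d^{-1/4}$. Let $\mathcal U$ be the intersection of $\ker\Gamma_<$ with the spectral subspace of $\Delta$ for $[-\delta,\delta]$, and let $\Pi$ be the orthogonal projection onto $\mathcal U$. This subspace depends only on the inputs. Its expected codimension is at most $O(d^{\ell-1})+\delta^{-2}\E\|\Delta\|_F^2=o(N_\ell)$, so we may replace $z$ by $\Pi z$. The compression of $\Gamma$ to $\mathcal U$ lies between $(\gamma_d-\delta)I$ and $(\gamma_d+\delta)I$. For large $d$, the covariance of $\eta_\ell$ given $\Pi z$ therefore lies between the two matrices
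\[
\big(I+\Psi^T\Pi\Psi/(\gamma_d\mp\delta)\big)^{-1}.
\]
Replacing $\Pi$ by $I$ changes their traces by at most the codimension of $\mathcal U$. It follows that, up to $o(1)$, $\mathcal B_{d,\ell}$ lies between the two numbers
\[
\frac{\tilde\mu_\ell}{N_\ell}\,\E\Tr\Big(I+\frac{\tilde\mu_\ell\beta_{\ell r}}{\gamma_d\mp\delta}M\Big)^{-1}.
\]
By Theorem \ref{thm:spectrum} and $\beta_{\ell r}\to L$, both tend to the integral in \eqref{eq:bayes}.
\end{proof}

Now let $\theta=((\mu_k),(\lambda_j))$ and $\theta^*=((\|f_k^*\|_{L^2}^2),(\sigma_j^2))$. The first is regular by \eqref{eq:beta}. For the second, the terms $\|f_k^*\|_{L^2}^2\beta_{kj}$ are dominated by $C\mu_k\beta_{kj}$, and the dominating series converges both termwise and in sum. The generalized dominated convergence theorem shows that $\theta^*$ is regular, with limits $F_k$. For $|\varepsilon|<1/C$, the combination $\theta+\varepsilon\theta^*$ is therefore regular and satisfies the hypotheses of Lemma \ref{lem:bayes}.

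\begin{lemma}
\label{lem:supergradient}
For $|\varepsilon|<1/C$ and all large $d$, $\ \mathcal B_d(\theta+\varepsilon\theta^*)\le\mathcal B_d(\theta)+\varepsilon\mathcal R_d$.
\end{lemma}

\begin{proof}
The estimator \eqref{eq:estimator} is linear in the labels and is the posterior mean in the model $\theta$. Let $\mathcal E(f)$ be its error function on the noiseless labels of $f$, and put $c_k=N_k^{-1}\sum_m\E\|\mathcal E(Y_{km})\|_{L^2}^2$. Let $c_j'$ be the expected squared norm of its output when the labels of order $j$ are standard Gaussian noise and all other labels are zero. By independence of the Gaussian coefficients,
\begin{align}
\label{eq:linear1}
\mathcal B_d(\theta)=\sum_k\mu_kc_k+\sum_j\lambda_jc_j' .
\end{align}
Here and below the sums run over the indices with $\mu_k>0$ and $\lambda_j>0$. For these indices $c_k$ and $c_j'$ are finite, since $\mathcal B_d(\theta)\le h(1)$. By assumption (iii), $\theta^*$ vanishes at all other indices.

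The estimator commutes with rotations, and the law of the inputs is rotation invariant. So the form $\E\langle\mathcal E(f),\mathcal E(f')\rangle$ is $O(d)$-invariant on finite sums of these spaces $\Hc_k$. By Schur's lemma it equals $\sum_kc_k\langle f_k,f_k'\rangle$. Since $\sum_kc_k\|f_k^*\|_{L^2}^2\le C\mathcal B_d(\theta)$, the series $\sum_k\mathcal E(f_k^*)$ converges in mean square. It also converges in probability to $\mathcal E(f^*)$. Indeed, $\sum_kf_k^*$ converges to $f^*$ in $H^r(\Sph)$, so the finitely many labels converge in probability. The noise is centered given the inputs, and we obtain
\begin{align}
\label{eq:linear2}
\mathcal R_d=\sum_k\|f_k^*\|_{L^2}^2c_k+\sum_j\sigma_j^2c_j' .
\end{align}
The computation behind \eqref{eq:linear1}, together with \eqref{eq:linear2}, shows that the same estimator has risk $\mathcal B_d(\theta)+\varepsilon\mathcal R_d$ in the model $\theta+\varepsilon\theta^*$. This is at least the Bayes risk of that model.
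\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curve}]
By Lemma \ref{lem:bayes}, $\mathcal B_d(\theta+\varepsilon\theta^*)$ converges to
\[
\varphi(\varepsilon)=\sum_{k>\ell}(a_k+\varepsilon F_k)+\int\frac{(a_\ell+\varepsilon F_\ell)(\gamma+\varepsilon\gamma_*)}{\gamma+\varepsilon\gamma_*+(a_\ell+\varepsilon F_\ell)Lt}\,d\nu(t).
\]
Applying Lemma \ref{lem:supergradient} with $\varepsilon$ and with $-\varepsilon$, for small $\varepsilon>0$, gives
\[
\frac{\varphi(\varepsilon)-\varphi(0)}{\varepsilon}\le\liminf_d\mathcal R_d\le\limsup_d\mathcal R_d\le\frac{\varphi(0)-\varphi(-\varepsilon)}{\varepsilon}.
\]
Since $\gamma>0$ and $\nu$ has compact support, $\varphi$ is differentiable at zero. Hence
\[
\lim_d\mathcal R_d=\varphi'(0)=\sum_{k>\ell}F_k+\int\frac{F_\ell\gamma^2+\gamma_*a_\ell^2Lt}{(\gamma+a_\ell Lt)^2}\,d\nu(t).
\]
Substituting $\gamma=a_\ell L\zeta$ gives \eqref{eq:curve}.
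\end{proof}

\section{Proof of Theorem \ref{thm:threshold}}
\label{app:threshold}

Part (a) uses a known argument from the theory of Hecke--von Neumann algebras \cite{dymara,garncarek}; see \cite{jekel} for general graph products. We give it in full for our case.

Let $\mathcal W$ be the right-angled Coxeter group with one involution for each $q$-subset $S\subset[\ell]$, in which two generators commute when the sets are disjoint. Write $|w|$ for word length and $W(z)=\sum_{w\in\mathcal W}z^{|w|}$ for the growth series. We use two standard facts \cite[Chapters 3 and 17]{davis}. First, the words of minimal length are the reduced words of Appendix \ref{app:spectrum}, and two reduced words for the same element differ by swaps of adjacent commuting letters. Second, as a formal series, $1/W(z)$ is the sum of $(-z/(1+z))^{|\mathcal C|}$ over the sets $\mathcal C$ of pairwise commuting generators. In our case this reads
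\begin{align}
\label{eq:steinberg}
W(z)\,Z_{\ell,q}\Big(\frac z{1+z}\Big)=1 .
\end{align}

\begin{lemma}
\label{lem:atom}
If $\psi\ge1$, then $\nu(\{0\})=0$. If $\psi<1$ and $z=\psi/(1-\psi)$, then $\nu(\{0\})=1/W(z)$, which is read as zero when the series diverges.
\end{lemma}

\begin{proof}
Let $p_S$ be the kernel projection of $X_S$, so that $\tau(p_S)=(1-\psi)_+$. The $X_S$ are positive, so the kernel projection of their sum is $P=\bigwedge_Sp_S$, and $\nu(\{0\})=\tau(P)$. This settles the case $\psi\ge1$.

For $\psi<1$ put $u_S=(p_S-(1-\psi))/\sqrt{\psi(1-\psi)}$. Then $\tau(u_S)=0$, and for a real constant $\kappa$,
\[
u_S^2=1+\kappa u_S,\qquad u_SP=\sqrt z\,P,\qquad 1+\sqrt z\,u_S=\frac{p_S}{1-\psi}.
\]
For a reduced word $w=S_1\cdots S_k$ let $u_w=u_{S_1}\cdots u_{S_k}$. By (G1) this depends only on the element $w\in\mathcal W$. We have
\[
u_Su_v=u_{Sv}+\kappa\,\mathbf 1\{|Sv|<|v|\}\,u_v,
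\]
so the $u_w$ span the unital algebra generated by the $p_S$.

They are also orthonormal in $L^2(\tau)$. To see this, we prove $\langle u_w,u_v\rangle=\delta_{wv}$ for all $v$ by induction on $|w|$. The case $|w|=0$ is (G2). If $w=Sw'$ with $|w'|<|w|$, then
\[
\langle u_w,u_v\rangle=\langle u_{w'},u_Su_v\rangle=\delta_{w',Sv}+\kappa\,\mathbf 1\{|Sv|<|v|\}\,\delta_{w'v}=\delta_{wv},
\]
where the term containing $\kappa$ vanishes because $|Sw'|>|w'|$.

The projection $P$ belongs to the von Neumann algebra generated by the $p_S$, hence to the closed span of the $u_w$ in $L^2(\tau)$. Its coefficients are $\tau(u_w^*P)=z^{|w|/2}\tau(P)$. If $\tau(P)>0$, Parseval's identity gives $\tau(P)=\tau(P)^2W(z)$, so $W(z)$ is finite and $\tau(P)=1/W(z)$.

Conversely, suppose $W(z)<\infty$. Then $\xi=\sum_wz^{|w|/2}u_w$ is a non-zero vector of $L^2(\tau)$. For each $S$, pairing $w$ with $Sw$ gives
\[
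\xi=(1+\sqrt z\,u_S)\sum_{w:\,|Sw|>|w|}z^{|w|/2}u_w,
\]
so $p_S\xi=\xi$. Hence $P\xi=\xi$ and $P\ne0$. Since $\tau$ is faithful, $\tau(P)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(a) Let $z_c\in(0,\infty]$ be the radius of convergence of $W$. By \eqref{eq:steinberg}, $W$ is a rational function and $Z_{\ell,q}(z/(1+z))=1/W(z)>0$ for $0\le z<z_c$. If $z_c<\infty$, Pringsheim's theorem shows that $z_c$ is a pole. Then $Z_{\ell,q}$ first vanishes at $\psi_c=z_c/(1+z_c)$, and the series diverges for all $z\ge z_c$. If $z_c=\infty$, then $W$ is a non-constant polynomial, and letting $z\to\infty$ shows that $\psi_c=1$. In both cases the claim follows from Lemma \ref{lem:atom}.

(b) For $r<q$ we set $Z_{r,q}=1$ and $\psi_c(r,q)=\infty$. For $r\ge q$, the law $\nu_{r,q,\psi}$ is that of $\sum_{S\subset[r]}X_S$, whose kernel contains the kernel of the full sum. So (a) gives $\psi_c(\ell,q)\le\psi_c(r,q)$ in all cases. Differentiating \eqref{eq:Z} term by term gives $Z_{\ell,q}'=-LZ_{r,q}$, that is,
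\begin{align}
\label{eq:recursion}
Z_{\ell,q}(\psi)=1-L\int_0^\psi Z_{r,q}(s)\,ds .
\end{align}
If $r<q$, this equals $1-L\psi$. If $r\ge q$, then $Z_{r,q}(s)<1$ for $0<s<\psi_c(r,q)$, because it is the reciprocal of a growth series. Setting $\psi=\psi_c(\ell,q)$ in \eqref{eq:recursion} then gives $L\psi_c>1$.

(c) By Euler's identity, the derivatives of order at most $r$ of $\langle A,x^{\otimes\ell}\rangle$ vanish at $x_i$ if and only if $A[x_i^q]=0$. So the space in question is $\ker M'$, with $M'$ defined in \eqref{eq:Mprime}. For $A'\in\Sym^r(\R^d)$ we have $\langle A[x_i^q],A'\rangle=\langle A,x_i^{\otimes q}\otimes A'\rangle$. Hence $\ker M'$ is the orthogonal complement of the degree-$\ell$ part of the ideal generated by the polynomials $(x_i\cdot x)^q$. This is the duality of \cite{emsalem}.

Let $H_k(i)$ be the dimension in degree $k$ of the polynomial ring modulo the first $i$ of these generators. It is almost surely constant, being the corank of a matrix whose entries are polynomials in $g_1,\dots,g_i$. We have $\dim\ker M'=H_\ell(n)$. The expected spectral distribution of $M'$ converges to $\nu$, so the portmanteau theorem gives
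\begin{align}
\label{eq:upper}
\limsup_d\frac{\ell!\,H_\ell(n)}{d^\ell}\le\nu(\{0\}).
\end{align}
This proves the claim for $\psi\ge\psi_c$.

Let $\psi<\psi_c$. Adding generator $i+1$ divides the degree-$\ell$ part of the quotient by a linear image of its degree-$r$ part. Thus $H_\ell(i+1)\ge H_\ell(i)-H_r(i)$, as in \cite{froberg}. Summing over $i<n$ gives
\[
\frac{\ell!\,H_\ell(n)}{d^\ell}\ge1-L\int_0^{q!n/d^q}\frac{r!\,H_r(\lfloor sd^q/q!\rfloor)}{d^r}\,ds .
\]
The integrand is bounded uniformly in $s$ and $d$. For $0<s\le\psi$, its limit superior is at most $Z_{r,q}(s)$. This is trivial if $r<q$. If $r\ge q$, it follows from \eqref{eq:upper} and (a) applied with degree $r$ and derivative order $r-q$, because $s<\psi_c(r,q)$. The reverse Fatou lemma and \eqref{eq:recursion} now give $\liminf_d\ell!\,H_\ell(n)/d^\ell\ge Z_{\ell,q}(\psi)$, which matches \eqref{eq:upper}.
\end{proof}

\section{Proof of Proposition \ref{prop:peak}}
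\label{app:peak}

\begin{proof}
If $\ell>2r$ and $\psi=\psi_c$, then $\nu=\MP_1$, whose density is of order $t^{-1/2}$ near zero. If $r=1$, $\ell=2$ and $\psi=\psi_c=1$, then $\nu=\MP_1*\MP_1$, whose density is bounded above and below by positive constants near zero. Integrating $t/(t+\zeta)^2$ gives the first two claims.

Now let $\ell=r+1\ge3$, so that $\nu=\MP_\psi^{*\ell}$. If $\psi\ge4$, then $\nu$ is supported in $[1,\infty)$ and $\mathcal V\le1$. Let $\psi<4$, put $\alpha=(1-\psi)_+$, and let $e(u)$ be the Laplace transform of the density in \eqref{eq:mp}. That density is at most $3/(2\pi\sqrt t)$, so $e(u)\le\min(1,u^{-1/2})$. If $\alpha>0$, then $\alpha\le2\sqrt{t_-}$, and
\[
\alpha\int_0^\infty e(u)\,du\le\alpha\int_{t_-}^\infty\frac{3\,dt}{2\pi t^{3/2}}=\frac{3\alpha}{\pi\sqrt{t_-}}\le2 .
\]
Writing $1/t=\int_0^\infty e^{-ut}du$, we obtain
\[
\mathcal V(\psi,\zeta)\le\int_{t>0}\frac{d\nu(t)}t=\sum_{j=1}^\ell\binom\ell j\int_0^\infty\alpha^{\ell-j}e(u)^j\,du .
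\]
For $j<\ell$ the integrand is at most $\alpha e(u)$, so the integral is at most $2$. For $j=\ell$ it is at most $\int_0^\infty\min(1,u^{-3/2})\,du=3$. The total is at most $2(2^\ell-2)+3\le2^{\ell+1}$.
\end{proof}

\end{document}
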